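# A SHORT PROOF OF THE BAYES RULE FOR LABEL-SHIFTED POSITIVE UNLABELED DATA UNDER SELECTION BIAS

Claude

*Autonomous unpublished manuscript*

We consider positive unlabeled (PU) data for which labeling may depend on the features and the class prior changes between a source and a target population. Mielniczuk and Wawrzeńczyk (2025) determined the Bayes rule and the Bayes risk for the target. We give a short, self-contained proof of their theorem. The error of an arbitrary rule is written as an integral in two ways: over the source population, which shows the optimal rule, and over the target population, which shows its risk. The posterior probabilities of the two populations are never compared, and no densities or earlier classification theorems are needed.

**Keywords:** positive unlabeled learning, label shift, selection bias, Bayes classifier, Bayes risk.

## 1. Augmented PU prediction under label shift: An introduction

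The problem studied here differs from ordinary binary classification in two respects. First, the class is revealed only for some positive objects, and the chance of this may depend on their features. Second, the share of positive objects changes between training and prediction. A disease registry is an example: only diagnosed cases are recorded, diagnosis depends on symptoms, and prevalence varies over time. The optimal classifier in this situation is the subject of the main theorem of Mielniczuk and Wawrzeńczyk (2025), referred to as MW below. Our purpose is to simplify its proof.

We keep the notation of MW. The source population is described by a feature vector $X\in\mathbb R^p$, a class $Y\in\{-1,1\}$ and a labeling indicator $S\in\{0,1\}$, where $S=1$ implies $Y=1$. The target population is described by a triple $(\widetilde X,\widetilde Y,\widetilde S)$ of the same kind. The priors $\pi=P(Y=1)$ and $\widetilde\pi=P(\widetilde Y=1)$ may differ, but the populations share their class-conditional distributions,

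$$P_{\widetilde X|\widetilde Y=i}=P_{X|Y=i},\qquad i=\pm1, \tag{1}$$

and their propensity score,

$$P(\widetilde S=1|\widetilde Y=1,\widetilde X=x)=P(S=1|Y=1,X=x)=:e(x). \tag{2}$$

So that the ratios in the theorem are defined, we take $\pi,\widetilde\pi\in(0,1)$ and $P(S=1)>0$.

Put $y(x)=P(Y=1|X=x)$ and $s(x)=P(S=1|X=x)$. Since every labeled object is positive,

$$
\begin{aligned}
P(S=0,Y=1|X=x)&=y(x)-s(x),\\
P(S=0,Y=-1|X=x)&=1-y(x).
\end{aligned}\tag{3}
$$

Prediction is *augmented*, meaning that the labeling indicator is observed together with the features. A rule is thus a measurable map $g:\mathbb R^p\times\{0,1\}\to\{-1,1\}$, and its risk is $P(g(\widetilde X,\widetilde S)\ne\widetilde Y)$. A Bayes rule is a rule of minimal risk, and the minimal value is the Bayes risk.

For background on PU learning we refer to the survey of Bekker and Davis (2020). Augmented prediction, including the idea of treating $S$ as an additional predictor, is due to Wawrzeńczyk and Mielniczuk (2024), who settled the case $\widetilde\pi=\pi$. Corrections of thresholds and posteriors for a changed prior are given by Elkan (2001) and Saerens *et al.* (2002). For prior shift in case-control PU data, see the works of Charoenphakdee and Sugiyama (2019), Nakajima and Sugiyama (2023) and Mielniczuk *et al.* (2026).

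Both tools used below are classical. One is reweighting the classes by the ratios of their priors (see, e.g., Lipton *et al.*, 2018). Its closest use to ours is by Charoenphakdee and Sugiyama (2019, Theorem 1), who compare risks to show that prior shift amounts to unequal misclassification costs. We apply this idea to the pair $(X,S)$. The other tool is pointwise minimization of the risk (Devroye *et al.*, 1996, Chapter 2). Both steps are carried out in full.

The contributions of this note are: (i) a proof of both parts of Theorem 1 of MW from a single expression for the risk; (ii) the elimination of the computations with posterior odds and with distributions of unlabeled subpopulations, on which the earlier arguments rest.

## 2. Main theoretical results

Section 2.1 restates the assumptions in a convenient form, and Section 2.2 contains the theorem and its proof.

### 2.1. A general result

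Let

$$a=\frac{\widetilde\pi}{\pi},\qquad \theta=\frac{\pi}{1-\pi}\,\frac{1-\widetilde\pi}{\widetilde\pi},$$

so that $\widetilde\pi=a\pi$ and $1-\widetilde\pi=a\theta(1-\pi)$. Passing to the target multiplies all probabilities within a class by the same factor.

**Lemma 1.** *For every Borel set $C\subseteq\mathbb R^p\times\{0,1\}$,*

$$
\begin{aligned}
P\big((\widetilde X,\widetilde S)\in C,\ \widetilde Y=1\big)&=a\,P\big((X,S)\in C,\ Y=1\big),\\
P\big((\widetilde X,\widetilde S)\in C,\ \widetilde Y=-1\big)&=a\theta\,P\big((X,S)\in C,\ Y=-1\big).
\end{aligned}
$$

*Proof.* Given the class, the features have the same distribution in both populations by (1). They are then labeled with the same probability, namely $e(x)$ in the positive class by (2) and $0$ in the negative class. Hence $P((\widetilde X,\widetilde S)\in C|\widetilde Y=i)=P((X,S)\in C|Y=i)$. Multiply by $P(\widetilde Y=i)$. ∎

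### 2.2. Bayes rule and Bayes risk for the target population

Write $\eta(x)=P(Y=1|S=0,X=x)$ and $\widetilde\eta(x)=P(\widetilde Y=1|\widetilde S=0,\widetilde X=x)$. The odds of $\eta$ are the ratio of the two probabilities in (3):

$$d_B^{PU}(x):=\frac{\eta(x)}{1-\eta(x)}=\frac{y(x)-s(x)}{1-y(x)}.$$

Here $t/0=\infty$ for $t>0$ and $0/0=0$. The latter case arises only when $s(x)=1$, where $\eta(x)$ is arbitrary and we set it to $0$.

**Theorem 1** (Mielniczuk and Wawrzeńczyk, 2025).

*(i) The following is a Bayes rule for the target population. Labeled observations are assigned to the positive class. An unlabeled observation $(x,0)$ is assigned to it exactly when*

$$d_B^{PU}(x)>\theta,\qquad\text{or, equivalently,}\qquad y(x)>\frac{\theta+s(x)}{1+\theta}. \tag{4}$$

*Moreover,*

$$\theta=\frac{\pi/\widetilde\pi-\pi}{1-\pi}=\frac{P(S=1)/P(\widetilde S=1)-\pi}{1-\pi}. \tag{5}$$

*(ii) The Bayes risk is*

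$$
\begin{aligned}
&P(\widetilde S=0)\,\mathbb E_{\widetilde X|\widetilde S=0}\min\big(\widetilde\eta(\widetilde X),1-\widetilde\eta(\widetilde X)\big)\\
&\qquad=\frac12P(\widetilde S=0)-\frac12\,\mathbb E\Big[\big|2\widetilde\eta(\widetilde X)-1\big|\,\mathbb I\{\widetilde S=0\}\Big].
\end{aligned}\tag{6}
$$

*Proof.* Calling a labeled observation positive is never an error, so it suffices to consider rules which do so. Such a rule is determined by the set $A$ of those $x$ for which $(x,0)$ is called positive, and its risk is

$$R(A)=P(\widetilde X\notin A,\widetilde S=0,\widetilde Y=1)+P(\widetilde X\in A,\widetilde S=0,\widetilde Y=-1). \tag{7}$$

(i) By Lemma 1 and (3),

$$R(A)=a\int_{A^c}(y-s)\,dP_X+a\int_A\theta(1-y)\,dP_X. \tag{8}$$

Each $x$ contributes one of the two integrands. For $A^*=\{y-s>\theta(1-y)\}$ it always contributes the smaller one, so $A^*$ minimizes $R$. Dividing this inequality by $1-y$, or solving it for $y$, gives the two forms of (4). The first equality in (5) rearranges the definition of $\theta$. The second holds because Lemma 1 with $C=\mathbb R^p\times\{1\}$ reads $P(\widetilde S=1)=aP(S=1)$.

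(ii) Let $\mu(B)=P(\widetilde X\in B,\widetilde S=0)$. By the definition of $\widetilde\eta$, (7) also reads

$$R(A)=\int_{A^c}\widetilde\eta\,d\mu+\int_A(1-\widetilde\eta)\,d\mu.$$

Choosing the smaller integrand again gives $\min_AR(A)=\int\min(\widetilde\eta,1-\widetilde\eta)\,d\mu$, which is the left-hand side of (6). The right-hand side follows from $\min(t,1-t)=\frac12-\frac12|2t-1|$. ∎

**Remark 1.**

(i) MW denote the last expectation in (6) by $\mathbb E_{\widetilde X\widetilde S}|2\widetilde\eta(\widetilde X)-1|$, leaving the restriction to $\widetilde S=0$ implicit. The restriction is explicit in the result they quote (Wawrzeńczyk and Mielniczuk, 2024, Theorem 1(ii)), and it is necessary. For constant features and $e\equiv1$ we have $\widetilde\eta=0$ and zero Bayes risk, whereas the unrestricted expression equals $-\widetilde\pi/2$.

(ii) The proof also gives uniqueness. By (8),

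$$R(A)-R(A^*)=a\int_{A\triangle A^*}\big|y-s-\theta(1-y)\big|\,dP_X.$$

Thus $A$ is optimal if and only if it agrees with $A^*$, up to a $P_X$-null set, outside the set of ties $\{y-s=\theta(1-y)\}$. The same sets minimize the error rate among unlabeled observations, which is $R(A)/P(\widetilde S=0)$.

(iii) Neither a density nor a probability mass function of $X$ was used. The proof holds unchanged for features in any measurable space, and it includes the case $\widetilde\pi=\pi$.

## 3. Comparison with earlier proofs

We know of two earlier arguments for Theorem 1, both given by MW. Below, $c=P(S=1|Y=1)$ is the label frequency.

**Argument by posterior odds.** The formal proof of MW starts from the known optimality of thresholding the odds of $\widetilde\eta$. It expresses these odds through the target counterparts $\widetilde y,\widetilde s$ of $y,s$ and factorizes $\widetilde s=e\widetilde y$. It then converts the odds of $\widetilde y$ into those of $y$ by their Lemma 1(iv), which is proved by applying Bayes' formula in each class and canceling the marginal densities. Finally it uses $s=ey$ and the invariance of $c$ (their Lemma 1(i)). Part (ii) is referred to the theorem of Wawrzeńczyk and Mielniczuk (2024).

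**Argument by unlabeled subpopulations.** After that proof, MW outline a second derivation of part (i). It rests on their Lemma 1(ii), which says that the two unlabeled subpopulations are themselves related by label shift. This requires their class-conditional densities, their priors and the invariance of $c$. The Bayes rule for unshifted data and the threshold correction of Elkan (2001) are then quoted, and the factors $1-c$, $1-c\pi$ and $1-c\widetilde\pi$ cancel.

Both arguments condition first and change the population afterwards, so they have to compute normalizing factors and then cancel them. In (8) the population is changed while the probabilities are still joint, and at that stage the change is multiplication by two constants. As a result $\widetilde y$, $\widetilde s$, $c$, the densities and the priors of the unlabeled subpopulations never appear. This also explains why the threshold does not depend on $c$: it is the ratio of the two class weights $a\theta$ and $a$.

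The identity $P(\widetilde S=1)=aP(S=1)$ is equivalent to Lemma 1(i) of MW. Here it needs no separate computation and serves only to rewrite $\theta$. Optimality and the risk formula are proved directly, and the unshifted Bayes rule is a special case instead of a prerequisite.

## 4. Summary

We derived the Bayes rule and the Bayes risk for label-shifted augmented PU data directly from the assumptions of the model. Up to a common factor, rejecting an unlabeled observation at $x$ costs $y(x)-s(x)$, and accepting it costs $\theta(1-y(x))$. The Bayes rule takes the cheaper option, and the same error probability written in terms of the target population gives its risk.
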